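# A High-Dimensional Wilks Theorem for Arbitrary Nuisance Designs and Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of covariates is proportional to the sample size, the likelihood ratio statistic for a few logistic regression coefficients is asymptotically a multiple of a chi-square variable. This is known for Gaussian covariates and a correctly specified model, and its validity for other covariates was left open. We prove it with no model for the nuisance covariates or the labels. Only the tested covariates are random, and they need not be Gaussian. The multiple is an explicit function of the reduced fit. A finite-sample bound, also computed from that fit, controls the distance to the chi-square law. When the residual information is of order $n$, the bound vanishes provided that almost all fitted logits are below $(1-\epsilon)\log n$ in absolute value, and this threshold is sharp. A second theorem covers every convex penalty, given Gaussian noise or an added Gaussian offset of any size $s\gg n^{-1/2}$. This order is sharp as well.

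**Keywords:** Degrees of Freedom, Likelihood Ratio Test, Logistic Regression, Proportional Asymptotics, Wilks Phenomenon

## 1 Introduction

The standard way to decide whether $k$ covariates matter is to fit a model with and without them and compare the two training losses. By Wilks' theorem, twice the difference, denoted by $\Lambda$, is approximately $\chi^2_k$ when the number $p$ of remaining covariates is fixed. In logistic regression this calibration fails when $p$ is proportional to $n$. For Gaussian covariates, $\Lambda$ is instead close to a multiple of $\chi_k^2$. Genotypes, group indicators and learned features are far from Gaussian, and labels rarely follow the fitted model. This paper determines when the rescaled law survives for such data and what the multiple is.

### 1.1 Related Literature

The rescaled law was proved by Sur, Chen and Candès (2019) under the global null, by Sur and Candès (2019) for independent Gaussian covariates, and by Zhao, Sur and Candès (2022) for Gaussian covariates with any covariance. The multiple is obtained from a system of three nonlinear equations. The last paper conjectures, with numerical support, that the theory extends to a wide class of light-tailed covariates.

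Universality theorems are available for training and test errors (Montanari and Saeed, 2022) and, for designs with independent entries, for averages over the coordinates of regularized logistic estimators (Han, 2024). They do not give the law of $\Lambda$, which is a difference of order one between two losses of order $n$. Sterzinger (2026) discusses the remaining obstacles for independent sub-Gaussian entries, and Yaakoubi et al. (2026) study designs for which the Gaussian formulas break down. Chardon, Pathak and Zhivotovskiy (2026) analyze the likelihood ratio for the entire parameter vector, which is a different statistic.

For Gaussian designs, data-driven corrections of regularized estimators were developed by Bellec and Zhang (2023), Celentano, Montanari and Wei (2023) and Bellec (2022). Fixed designs have been treated in linear models, for least squares (Cattaneo, Jansson and Newey, 2018) and for M-estimators under regularity conditions on the design (Lei, Bickel and El Karoui, 2018).

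Several ingredients of our argument are known.

- In fixed dimension, misspecification rescales $\Lambda$ by the ratio of score variance to curvature (Kent, 1982).
- Conditioning on everything except the tested covariate is the model-X approach to score tests (Liu et al., 2022; Katsevich and Ramdas, 2022).
- Comparing two fits through a linear correction is the leave-one-predictor-out method of El Karoui et al. (2013). Gao et al. (2022) use a linear correction in place of retraining.
- Singh et al. (2026) control such a correction for penalized logistic loss with a diagonal mean-value matrix and the inequality of Hsu, Kakade and Zhang (2012). We use both devices.

Leave-one-predictor-out proofs show that every fitted value moves little, and this is where they need a model for the design. We allow a small, data-dependent set of fitted values to move arbitrarily, and we control all such sets at once.

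### 1.2 Our Contributions

Let $\hat\pi_i$ and $h_i$ be the fitted probabilities and leverages of the reduced logistic model. We show that

$$
\frac{\Lambda}{\hat c}\approx\chi_k^2,\qquad \hat c=\frac{\sum_i(y_i-\hat\pi_i)^2}{\sum_i\hat\pi_i(1-\hat\pi_i)(1-h_i)}. \tag{1}
$$

- **Theoretically**, Theorem 10 proves (1) with a finite-sample error bound, for every nuisance design, every label vector and every quadratic penalty, including none. Theorem 14 treats arbitrary convex penalties. Proposition 17 shows that the thresholds in both results are sharp.
- **Methodologically**, assumptions on the nuisance covariates and labels are replaced by conditions that can be read from the fit. We retain one assumption on the tested covariates. It holds for every Gaussian design, and Section 4.2 shows that it cannot simply be dropped.
- **Computationally**, $\hat c$ requires no estimate of the signal strength and no fixed-point equations.

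### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $A^+$ for the pseudoinverse, and $\preceq$ for the semidefinite order. Let $\sigma(x)=1/(1+e^{-x})$ and $x_-=\max(-x,0)$. The constants $C,C_1$ depend only on $k$ and on the constant $K$ in (A1), and $C$ may change between lines. For real $m\ge1$, put

$$
\psi(m)=m\,\bigl(1+\max\{0,\log(n/m)\}\bigr).
$$

This function is increasing and satisfies $\psi(m)\ge m$ and $\psi(\lambda m)\le\lambda\psi(m)$ for $\lambda\ge1$. At most $e^{\psi(m)}$ subsets of $[n]=\{1,\dots,n\}$ have size at most $m$.

### 1.4 Organization of the Paper

Section 2 states the results that we quote. Section 3 contains the main theorems, Section 4 gives examples and counterexamples, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Quadratic Forms and Normal Approximation

**Theorem 1** (Hsu, Kakade and Zhang, 2012). *Suppose that $\mathbb Ee^{v^T\zeta}\le e^{K^2\|v\|^2/2}$ for all $v\in\mathbb R^n$. For a fixed matrix $P\succeq0$ and $x>0$, with probability at least $1-e^{-x}$,*

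$$
\zeta^TP\zeta\le K^2\left(\operatorname{tr}P+2\sqrt{x\operatorname{tr}(P^2)}+2x\|P\|\right).
$$

**Theorem 2** (Bentkus, 2005). *Let $U=\sum_iU_i$ be a sum of independent centered vectors in $\mathbb R^k$ with $\operatorname{Cov}(U)=I_k$. On every convex set, the law of $U$ differs from $N(0,I_k)$ by at most $C\sum_i\mathbb E\|U_i\|^3$.*

### 2.2 Gaussian Identities

**Lemma 3** (Stein's identities; see Bellec and Zhang, 2021). *If $g\sim N(0,I_n)$ and $f:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then*

$$
\mathbb E\,g^Tf(g)=\mathbb E\operatorname{div}f(g),\qquad
\mathbb E\bigl(g^Tf(g)-\operatorname{div}f(g)\bigr)^2=\mathbb E\|f(g)\|^2+\mathbb E\operatorname{tr}\bigl((\nabla f(g))^2\bigr).
$$

We also use the Gaussian Poincaré inequality, $\operatorname{Var}\phi(g)\le\mathbb E\|\nabla\phi(g)\|^2$.

### 2.3 Convex Random Functions

**Lemma 4** (Convexity lemma; Pollard, 1991). *If random convex functions $G_n$ on $\mathbb R^k$ converge pointwise in probability to a finite deterministic function $G_\infty$, then they converge uniformly on compact sets, in probability.*

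Suppose in addition that $G_n(0)=0$, that $G_\infty(\theta)\ge c\|\theta\|^2$ for some $c>0$, and that $V_n=O_p(1)$. Then

$$
\sup_\theta\{V_n^T\theta-G_n(\theta)\}=\sup_\theta\{V_n^T\theta-G_\infty(\theta)\}+o_p(1). \tag{2}
$$

Indeed, with probability as close to one as desired, both concave objectives are negative on a large fixed sphere. Both suprema are then attained inside it.

## 3 Main Results

### 3.1 Problem Setup

Let $\ell_1,\dots,\ell_n:\mathbb R\to[0,\infty)$ be convex losses with 1-Lipschitz derivatives. The labels are part of the losses. In logistic regression, $\ell_i(\eta)=\log(1+e^\eta)-y_i\eta$ with $y_i\in\{0,1\}$.

The nuisance model is a proper convex function $\Omega:\mathbb R^n\to[0,\infty]$, which assigns a penalty to each vector of linear predictors. Given the tested covariates $X\in\mathbb R^{n\times k}$, define

$$
F(a)=\inf_{\eta\in\mathbb R^n}\Bigl\{\sum_{i=1}^n\ell_i(\eta_i+a_i)+\Omega(\eta)\Bigr\},\qquad
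\Lambda=2\Bigl[F(0)-\inf_{t\in\mathbb R^k}F(Xt)\Bigr].
$$

If $\Omega$ is zero on the column space of a matrix $Z$ and infinite elsewhere, then $\Lambda$ is the usual likelihood ratio statistic.

**Proposition 5.** *The function $F$ is finite and convex, and its gradient is 1-Lipschitz. If $\eta$ attains the infimum defining $F(a)$, then $\partial_iF(a)=\ell_i'(\eta_i+a_i)$.*

The losses and $\Omega$ are deterministic. When they are random, all statements are applied conditionally on them.

### 3.2 Assumptions

**(A1) (Tested Covariates)** We have $X=M+\Xi R$, where $M$ and the invertible $k\times k$ matrix $R$ are deterministic, and $\Omega(\eta+Mt)=\Omega(\eta)$ for all $\eta,t$. The rows $\xi_i$ of $\Xi$ are independent, with mean zero, covariance $I_k$, and $\mathbb Ee^{v^T\xi_i}\le e^{K^2\|v\|^2/2}$ for all $v$.

**(A2) (Smooth Losses and Quadratic Penalties)** Each $\ell_i$ is three times differentiable, with $0<\ell_i''\le1$ and $|\ell_i'''|\le\ell_i''$. For some offset $o\in\mathbb R^n$ and matrices $Z$ and $\Gamma$,

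$$
\Omega(\eta)=\inf\{\tfrac12\|\Gamma b\|^2:\ o+Zb=\eta\}.
$$

The infimum defining $F(0)$ is attained, at $\hat\eta=o+Z\hat b$ with $\Omega(\hat\eta)=\frac12\|\Gamma\hat b\|^2$.

Assumption (A1) expresses the null hypothesis. Without a penalty, it holds when $X$ is independent of the labels given $Z$ and follows a linear regression on $Z$ with independent, homoscedastic, sub-Gaussian errors. With a penalty, the conditional mean $M$ must lie in the unpenalized directions, or be known and subtracted. Since $F(Xt)=F(\Xi Rt)$, the statistic does not depend on $M$ or $R$. We take $X=\Xi$ from now on.

Assumption (A2) is used in Sections 3.3–3.5. It covers the logistic and squared losses, with no penalty, a ridge penalty or a kernel ridge penalty. The matrix $Z$, with rows $z_i^T$, may have any number of columns. It may also depend on the labels, as do the features of a network trained without $X$.

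For the logistic loss, attainment of the infimum costs no generality. Consider the cone

$$
\{b:\Gamma b=0,\ (2y_i-1)z_i^Tb\ge0\text{ for all }i\}.
$$

Call observation $i$ *separated* if its inequality is strict somewhere in this cone. A single $b_0$ in the cone is strict for all separated observations. Moving along $b_0$ sends their losses to zero and changes nothing else, so deleting them leaves $F$ unchanged. The remaining problem has no separated observations and attains its minimum. We always perform this deletion before using (A2).

### 3.3 Refitting as Weighted Least Squares

For weights $w\in[0,\infty)^n$ and $D_w=\operatorname{Diag}(w)$, define

$$
Q(w)=D_w-D_wZ(Z^TD_wZ+\Gamma^T\Gamma)^+Z^TD_w .
$$

Equivalently,

$$
a^TQ(w)a=\min_c\Bigl\{\sum_iw_i(a+Zc)_i^2+\|\Gamma c\|^2\Bigr\}. \tag{3}
$$

From the reduced fit we compute

$$
r_i=-\ell_i'(\hat\eta_i),\qquad d_i=\ell_i''(\hat\eta_i),\qquad Q=Q(d),\qquad \tau=\operatorname{tr}Q,\qquad \hat c=\frac{\|r\|^2}{\tau}.
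$$

We assume $r\ne0$ and $\tau>0$, and call $\tau$ the *residual information*. The leverages $h_i=d_iz_i^T(Z^TD_dZ+\Gamma^T\Gamma)^+z_i$ lie in $[0,1]$ and sum to at most $\operatorname{rank}Z$. Since $\tau=\sum_id_i(1-h_i)$, the definition of $\hat c$ agrees with (1).

**Lemma 6.** *For every $E\subset[n]$ there is a matrix $P_E$, determined by $E,d,Z,\Gamma$, with $0\preceq P_E\preceq I$ and $\operatorname{rank}P_E\le|E|$, that has the following property. If $w\in[0,1]^n$, $\varepsilon\geq0$, and $e^{-\varepsilon}\le w_i/d_i\le e^\varepsilon$ for all $i\notin E$, then*

$$
e^{-\varepsilon}(Q-P_E)\preceq Q(w)\preceq e^\varepsilon(Q+P_E).
$$

Let $G(a)=F(a)-F(0)+r^Ta$. The next lemma expresses the nonlinear refit exactly as a problem of the form (3).

**Lemma 7.** *For every $a\in\mathbb R^n$, the infimum defining $F(a)$ is attained at some $\eta$. Put $\delta=\eta+a-\hat\eta$ and $\tilde d_i=\int_0^1\ell_i''(\hat\eta_i+v\delta_i)\,dv$. Then*

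$$
\nabla G(a)=Q(\tilde d)\,a,\qquad e^{-|\delta_i|}\le\tilde d_i/d_i\le e^{|\delta_i|}.
$$

*Moreover, for $0<\varepsilon\le1$,*

$$
\frac{\varepsilon^2}{3}\sum_{i:|\delta_i|>\varepsilon}d_i\le a^T\nabla G(a).
$$

### 3.4 Bounding $|G(\Xi t)-\tau\|t\|^2/2|$

By Lemma 7, few observations of appreciable curvature can move far. Which ones move depends on $\Xi$, so we need a bound that holds for all small sets.

**Lemma 8.** *For $m\ge1$, with probability at least $1-ke^{-\psi(m)}$,*

$$
\max_{|E|\le m}\|\Xi^TP_E\Xi\|\le8kK^2\psi(m).
$$

For $\omega>0$, define

$$
N(\omega)=\#\{i:d_i<\omega\},\qquad
\varepsilon(\omega)=\left[\frac{\psi\bigl(1+N(\omega)+\hat c/\omega\bigr)}{\tau}\right]^{1/4}.
$$

**Proposition 9.** *There is $C_1\ge1$ with the following property. If $\varepsilon=\varepsilon(\omega)\le1/(2C_1)$, then with probability at least $1-C\varepsilon$,*

$$
\Bigl|G(\Xi t)-\frac{\tau\|t\|^2}2\Bigr|\le C_1\varepsilon\,\frac{\tau\|t\|^2}2
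\qquad\text{for all }\|t\|\le T:=\frac{\|r\|}{\tau\sqrt\varepsilon}.
$$

### 3.5 Wilks' Theorem for Arbitrary Designs

Let

$$
\Delta_n=\sup_x\bigl|\mathbb P(\Lambda/\hat c\le x)-\mathbb P(\chi_k^2\le x)\bigr|,
$$

where the first probability is over $\Xi$ alone.

**Theorem 10.** *Under (A1) and (A2),*

$$
\Delta_n\le C\left[\inf_{\omega>0}\varepsilon(\omega)+\frac{\|r\|_\infty}{\|r\|}\right].
$$

The bracket is computed from the reduced fit. It involves no condition number of $Z$ and no bound on individual leverages.

We say that the fitted logits of a sequence of problems are *tight* if

$$
\lim_{L\to\infty}\limsup_{n\to\infty}\frac{\#\{i:|\hat\eta_i|>L\}}n=0.
$$

**Corollary 11.** *Consider a sequence of logistic problems satisfying (A1) and (A2), with $k$ and $K$ fixed. Then $\Delta_n\to0$ under either of the following conditions.*

1. *$\liminf\tau/n>0$, and for some $L_n\to\infty$, all but $o(n)$ fitted logits satisfy $|\hat\eta_i|\le\log n-L_n$.*
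2. *The fitted logits are tight and $\limsup n^{-1}\sum_ih_i<1$.*

The next result verifies these conditions in three settings.

**Corollary 12.** *Consider the logistic loss with a quadratic penalty and $o=0$. Assume (A1) conditionally on $(Z,y)$. Then $\Delta_n\to0$ in probability in each of the following cases.*

1. ***(Ridge, any labels, any dimension)*** *$\Gamma=\sqrt\lambda I$ and $\|Z\|^2/\lambda$ is bounded.*
2. ***(Dependent covariates, proportional dimension)*** *The pairs $(z_i,y_i)\in\mathbb R^p\times\{0,1\}$ are i.i.d., and $\Sigma=\mathbb Ez_iz_i^T$ is finite and invertible. For a fixed $\alpha>0$, we have $p\le\alpha^4n/25$ and*
$$
\mathbb P\bigl((2y_i-1)z_i^Tb\le-\alpha\bigr)\ge\alpha\qquad\text{whenever }b^T\Sigma b=1 .
$$
3. ***(Any design of sublinear rank)*** *$Z$ is deterministic and $\operatorname{rank}Z=o(n)$. The labels are independent, with $\mathbb P(y_i=1)\in[\rho,1-\rho]$ for a fixed $\rho>0$.*

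Cases 2 and 3 allow $\Gamma=0$. The condition in case 2 says that the two classes overlap in every direction. By the Paley–Zygmund inequality, it holds if $\mathbb P(y_i=1\mid z_i)$ stays away from 0 and 1 and the linear forms $z_i^Tb$ have uniformly comparable $L^4$ and $L^2$ norms. This includes multivariate $t$ covariates with more than four degrees of freedom.

### 3.6 Wilks' Theorem for Arbitrary Convex Penalties

We now drop (A2). The function $\Omega$ may encode the lasso, a nuclear norm, a shape constraint, or the variation norm of an infinitely wide two-layer network.

Let $u\sim N(0,s^2I_n)$ be independent of $\Xi$, and use it as an offset in both fits:

$$
\Lambda=2\bigl[F(u)-\inf_tF(u+Xt)\bigr],\qquad r=-\nabla F(u),\qquad \tau=\operatorname{tr}\nabla^2F(u),\qquad \hat c=\|r\|^2/\tau .
$$

The Hessian exists almost surely by Proposition 5. The distance $\Delta_n$ is now taken conditionally on $u$.

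**Lemma 13.** *Let $\zeta=\Xi e$ for a unit vector $e\in\mathbb R^k$. For every $t\in\mathbb R$ and $0<s'\le s$,*

$$
\mathbb E\Bigl|F(u+t\zeta)-F(u)+t\,r^T\zeta-\frac{t^2\tau}2\Bigr|
\le C\Bigl(\sqrt n\,t^2+s'\sqrt n\,|t|+\frac{n|t|^3}{s'}\Bigr).
$$

**Theorem 14.** *Assume (A1) and $s\sqrt n\to\infty$. Suppose that $n/\tau$, $\|r\|^2/n$ and $n/\|r\|^2$ are $O_p(1)$, and that $\|r\|_\infty/\|r\|=o_p(1)$. Then $\Delta_n\to0$ in probability.*

No condition on the fitted logits appears. When $\tau$ has no closed form, Lemma 13 with $t=n^{-1/2}$ and a simulated $\zeta$ estimates $\tau/n$ consistently from one extra fit. This is a version of the perturbation estimate of Ye (1998).

In Gaussian regression the noise itself supplies the offset.

**Corollary 15.** *Let $y=\mu+X\beta+sg$, where $\mu\in\mathbb R^n$ is arbitrary, $s>0$ is fixed, and $g\sim N(0,I_n)$ is independent of $X$. Assume (A1), and put*

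$$
J(t)=\inf_\eta\{\|y-Xt-\eta\|^2+2\Omega(\eta)\},
$$

*where $\Omega$ is lower semicontinuous. Let $r$ be the residual vector of the fit at $t=\beta$, and let $\mathrm{df}$ be the divergence of its fitted values with respect to $y$. If $r$ and $\tau=n-\mathrm{df}$ satisfy the conditions of Theorem 14, then*

$$
\frac{J(\beta)-\inf_tJ(t)}{\|r\|^2/(n-\mathrm{df})}\xrightarrow{d}\chi_k^2 .
$$

For the lasso, $\mathrm{df}$ is almost surely the rank of the active columns (Tibshirani and Taylor, 2012). Inverting the test then gives confidence sets for $\beta$ with no sparsity or restricted eigenvalue assumption.

## 4 Examples and Counterexamples

### 4.1 Gaussian Designs

Consider unpenalized, correctly specified logistic regression with centered Gaussian covariates of nonsingular covariance. Let $p/n\to\kappa>0$, and let the variance of the true logit tend to $\gamma^2>0$, with $(\kappa,\gamma)$ in the region where the maximum likelihood estimator exists asymptotically.

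Zhao, Sur and Candès (2022, Lemma 3.1 and Theorem 4.1) prove that the estimator, in whitened coordinates, has a finite limiting norm. They also prove that $\Lambda\xrightarrow{d}c_\star\chi_k^2$ under the null, where $c_\star=\kappa\sigma_\star^2/\lambda_\star$ is determined by their system of equations. Our theorem covers this whole region, and our factor recovers their constant.

**Corollary 16.** *In this setting, under the null, $\Delta_n\to0$ and $\hat c\to c_\star$ in probability.*

### 4.2 Group Intercepts

Divide the observations into groups of a fixed size $q\ge2$, each with its own unpenalized intercept. Groups with constant labels are separated. A remaining group with label mean $\bar y$ contributes $q\bar y(1-\bar y)$ to $\|r\|^2$ and $(q-1)\bar y(1-\bar y)$ to $\tau$. Hence $\hat c=q/(q-1)$ exactly, whatever the labels. Corollary 11 applies as soon as the number of remaining groups diverges.

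The same design shows that an assumption on $X$ is necessary. Take $q=2$, and give each pair the offset $(1,-1)$ and the deterministic tested covariate $(1,-1)$. Draw the labels from the model with all coefficients zero. Every discordant pair has fitted intercept zero, so the mean contribution of a pair to $r^TX$ is

$$
2\sigma(1)\sigma(-1)\,[\sigma(1)-\sigma(-1)]>0 .
$$

By Proposition 5, $\Lambda\ge(r^TX)^2/\|X\|^2$, which grows linearly in $n$ although the null is true. This is the classical incidental-parameter bias (Andersen, 1973).

### 4.3 Sharpness of the Thresholds

Fix $\kappa\in(0,1/3]$. Let $Z$ have $\lfloor\kappa n\rfloor$ columns with disjoint supports, each with nonzero entries $(1,1,\sqrt n\log n)$. The remaining rows are zero. Use the logistic loss with no penalty and $o=0$. Let the labels be independent fair coins, and let $X\sim N(0,I_n)$ be independent of them. The model is then correctly specified.

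**Proposition 17.** *In this example, $\tau/n$ is bounded away from zero with probability tending to one, and all fitted logits of unseparated observations are at most $(1+o(1))\log n$ in absolute value. Nevertheless, the conditional law of $\Lambda$ converges in probability to a law that is not a multiple of $\chi_1^2$. The limit is the same with a Gaussian offset of size $s=o(n^{-1/2})$, although all other conditions of Theorem 14 then hold.*

Thus $\log n$ cannot be replaced by $(1+\epsilon)\log n$ in Corollary 11. The rank $o(n)$ cannot be replaced by $\kappa n$ in case 3 of Corollary 12. The order $n^{-1/2}$ in Theorem 14 cannot be lowered. In each case no other choice of rescaling would help.

## 5 Discussions and Conclusions

The rescaled chi-square law requires no model for the nuisance covariates or the labels. Its factor is the squared norm of the residuals divided by the residual information. This one formula gives the Sur–Candès constant for Gaussian designs, $q/(q-1)$ for group intercepts, and the degrees-of-freedom correction in penalized least squares.

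Theorem 10 also covers unequal variances. If the rows of $\Xi$ are multiplied by $s_i\in(0,1]$, apply it to the losses $\ell_i(s_i\,\cdot)$, rows $z_i/s_i$ and offsets $o_i/s_i$. The factor becomes $\sum_is_i^2r_i^2/\sum_is_i^2d_i(1-h_i)$, which is observable when the relative variances are known.

The results have several limitations.

1. Assumption (A1) excludes tested covariates with an unknown nonlinear conditional mean, so not every non-Gaussian joint law of $(X,Z)$ is covered.
2. We identify the limit of $\hat c$ only in the examples above. Calibration does not require such a limit.
3. The number $k$ is fixed, and the exponent $1/4$ in Theorem 10 has not been optimized.
4. Losses of unbounded curvature, such as the Poisson loss, and nonconvex refitting are not treated.

## References

- Andersen, E. B. (1973). *Conditional Inference and Models for Measuring*. Mentalhygiejnisk Forlag.
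- Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.
- Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.
- Bellec, P. C. and Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.* 51.
- Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49.
- Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *J. Amer. Statist. Assoc.* 113.
- Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.* 51.
- Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
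- El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS* 110.
- Gao, Y., Stevens, A., Raskutti, G. and Willett, R. (2022). Lazy estimation of variable importance for large neural networks. *ICML*.
- Han, Q. (2024). Entrywise dynamics and universality of general first order methods. arXiv:2406.19061.
- Hsu, D., Kakade, S. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.
- Katsevich, E. and Ramdas, A. (2022). On the power of conditional independence testing under model-X. *Electron. J. Stat.* 16.
- Kent, J. T. (1982). Robust properties of likelihood ratio tests. *Biometrika* 69.
- Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields* 172.
- Liu, M., Katsevich, E., Janson, L. and Ramdas, A. (2022). Fast and powerful conditional randomization testing via distillation. *Biometrika* 109.
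- Montanari, A. and Saeed, B. (2022). Universality of empirical risk minimization. *COLT*.
- Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7.
- Singh, A., Pennella, L., Kabir, E. and Shen, X. (2026). Variable importance identification through lazy training for binary classification. arXiv:2607.22979.
- Sterzinger, P. (2026). Proportional-limit asymptotics for Diaconis–Ylvisaker-penalised logistic regression with fitted intercept. arXiv:2609.09831.
- Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116.
- Sur, P., Chen, Y. and Candès, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probab. Theory Related Fields* 175.
- Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Ann. Statist.* 40.
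- Yaakoubi, C., Louart, C., Tiomoko, M. and Liao, Z. (2026). Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.
- Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. *J. Amer. Statist. Assoc.* 93.
- Zhao, Q., Sur, P. and Candès, E. J. (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. *Bernoulli* 28. Numbering as in the January 2020 version of arXiv:2001.09351.

## Appendix

Appendix A contains the deterministic results. Appendix B proves Theorem 10 and its corollaries, Appendix C treats convex penalties, and Appendix D proves the results of Section 4.

## A Properties of the Profile Loss

### A.1 Proof of Proposition 5

The function $F$ is nonnegative, and it is finite because $\Omega$ is proper. It is convex as a partial infimum of a jointly convex function. Also, $F(a)-\|a\|^2/2$ is an infimum of concave functions of $a$, and so is concave. These two properties imply that $F$ is differentiable with a 1-Lipschitz gradient.

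If $\eta$ is optimal at $a$, then $a'\mapsto\sum_i\ell_i(\eta_i+a_i')+\Omega(\eta)$ lies above $F$ and touches it at $a$. The two gradients therefore agree there. ∎

### A.2 Proof of Lemma 6

By (3), $Q(w)$ is increasing in $w$ and $0\preceq Q(w)\preceq D_w$. Moreover, $Q(\lambda w)\preceq\lambda Q(w)$ for $\lambda\ge1$, and $Q(\lambda w)\succeq\lambda Q(w)$ for $0\le\lambda\le1$. We also have

$$
Z^TD_w(a+Zc)+\Gamma^T\Gamma c=0\quad\Longrightarrow\quad Q(w)a=D_w(a+Zc). \tag{4}
$$

Indeed, this holds for the pseudoinverse solution, and $D_wZ$ annihilates the difference of any two solutions.

Let $d^0$ and $d^1$ agree with $d$ outside $E$, and equal 0 and 1 respectively on $E$. Put $P_E=Q(d^1)-Q(d^0)$, so that $0\preceq P_E\preceq I$.

Let $c(a)$ be the pseudoinverse solution for the weights $d^0$, which is linear in $a$. If $a+Zc(a)$ vanishes on $E$, then $c(a)$ also solves the equations for $d^1$, and (4) gives $P_Ea=0$. Such vectors $a$ form a subspace of codimension at most $|E|$, which proves the rank bound.

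Finally, $Q(d^0)\preceq Q\preceq Q(d^1)$ and $e^{-\varepsilon}d^0\le w\le e^\varepsilon d^1$. Hence

$$
e^{-\varepsilon}(Q-P_E)\preceq e^{-\varepsilon}Q(d^0)\preceq Q(w)\preceq e^\varepsilon Q(d^1)\preceq e^\varepsilon(Q+P_E).\qquad∎
$$

### A.3 Proof of Lemma 7

Let $B_i(x)=\ell_i(\hat\eta_i+x)-\ell_i(\hat\eta_i)+r_ix$. The reduced fit satisfies $Z^Tr=\Gamma^T\Gamma\hat b$. Substituting $b=\hat b+c$ therefore gives

$$
G(a)=\inf_c\Bigl\{\sum_iB_i\bigl((a+Zc)_i\bigr)+\tfrac12\|\Gamma c\|^2\Bigr\}. \tag{5}
$$

Each $B_i$ is strictly convex with its minimum at zero. The objective is thus coercive in $(Zc,\Gamma c)$, and the infimum is attained.

At a minimizer, $\delta=a+Zc$ and $B_i'(\delta_i)=\tilde d_i\delta_i$. The first-order condition is then the hypothesis of (4) with $w=\tilde d$. By Proposition 5, (4) and (3),

$$
\nabla G(a)=D_{\tilde d}\,\delta=Q(\tilde d)a,\qquad a^T\nabla G(a)=\sum_i\tilde d_i\delta_i^2+\|\Gamma c\|^2 .
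$$

The bounds on $\tilde d_i/d_i$ hold because $\log\ell_i''$ is 1-Lipschitz. The function $xB_i'(x)$ increases with $|x|$ on each side of zero. Hence $|\delta_i|>\varepsilon$ implies $\tilde d_i\delta_i^2\ge e^{-\varepsilon}d_i\varepsilon^2\ge d_i\varepsilon^2/3$. Summing proves the last claim. ∎

## B Proof of the Main Results

### B.1 Proof of Lemma 8

If $|E|\le m$, then $\operatorname{tr}(P_E^2)\le\operatorname{tr}P_E\le m$. Apply Theorem 1 to a column $\zeta$ of $\Xi$, with $x=2\psi(m)$. With probability at least $1-e^{-2\psi(m)}$,

$$
\zeta^TP_E\zeta\le K^2(2m+3x)\le8K^2\psi(m).
$$

Take a union bound over the $k$ columns and the at most $e^{\psi(m)}$ sets. Then bound the norm of $\Xi^TP_E\Xi$ by its trace. ∎

### B.2 Proof of Proposition 9

Put $m_0=1+N(\omega)+\hat c/\omega$ and $m=6m_0/\varepsilon^3$. Since $\psi(m_0)=\varepsilon^4\tau$, we have

$$
\psi(m)\le6\varepsilon\tau,\qquad 1/\tau\le\varepsilon^4,\qquad \tau T^2=\hat c/\varepsilon .
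$$

The matrix $\Xi^TQ\Xi$ has mean $\tau I_k$. The rows of $\Xi$ are independent with bounded fourth moments, so each entry has variance at most $C\operatorname{tr}(Q^2)\le C\tau$. By Chebyshev's inequality and Lemma 8, the event

$$
\|\Xi^TQ\Xi-\tau I_k\|\le\varepsilon\tau,\qquad \max_{|E|\le m}\|\Xi^TP_E\Xi\|\le48kK^2\varepsilon\tau \tag{6}
$$

fails with probability at most $C/(\varepsilon^2\tau)+ke^{-m}\le C\varepsilon$. We work on this event.

Define the continuous function $q(t)=(\Xi t)^T\nabla G(\Xi t)$, and suppose that $q(t)\le2\tau T^2$. Apply Lemma 7 with $a=\Xi t$, and let $E=\{i:|\delta_i|>\varepsilon\}$. Counting the indices with $d_i<\omega$ separately,

$$
|E|\le N(\omega)+\frac{3q(t)}{\omega\varepsilon^2}\le N(\omega)+\frac{6\hat c}{\omega\varepsilon^3}\le m .
$$

Since $q(t)=t^T\Xi^TQ(\tilde d)\Xi t$, Lemma 6 and (6) give

$$
\bigl|q(t)-\tau\|t\|^2\bigr|\le C_1\varepsilon\tau\|t\|^2, \tag{7}
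$$

where $C_1\ge1$ depends only on $k$ and $K$.

As $C_1\varepsilon\le1/2$, it follows that $q$ takes no value in $(\frac32\tau T^2,2\tau T^2]$ on the ball $\|t\|\le T$. The ball is connected and $q(0)=0$. Therefore $q\le\frac32\tau T^2$ on the whole ball, and (7) holds throughout it. The identity

$$
G(\Xi t)=\int_0^1\frac{q(vt)}v\,dv
$$

completes the proof. ∎

### B.3 Proof of Theorem 10

Fix $\omega$. We may assume $\varepsilon=\varepsilon(\omega)\le1/(2C_1)$, since otherwise the bound is trivial.

The vector $U=\Xi^Tr/\|r\|$ has mean zero and covariance $I_k$. Hence $\|U\|\le1/(8\sqrt\varepsilon)$ with probability at least $1-64k\varepsilon$. We work on the intersection of this event with that of Proposition 9. Then

$$
\frac\Lambda2=\sup_t\bigl\{\|r\|\,U^Tt-G(\Xi t)\bigr\}.
$$

The objective is concave and vanishes at zero. On the sphere $\|t\|=T$ it is at most $\tau T^2/8-\tau T^2/4<0$, so the supremum may be restricted to the ball. Proposition 9 now gives

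$$
\frac{\|U\|^2}{1+C_1\varepsilon}\le\frac\Lambda{\hat c}\le\frac{\|U\|^2}{1-C_1\varepsilon}.
$$

For the lower bound we used $t=\|r\|U/((1+C_1\varepsilon)\tau)$, whose norm is at most $T/8$.

By Theorem 2 applied to balls,

$$
\sup_x\bigl|\mathbb P(\|U\|^2\le x)-\mathbb P(\chi_k^2\le x)\bigr|\le C\sum_i\frac{|r_i|^3}{\|r\|^3}\le C\frac{\|r\|_\infty}{\|r\|}. \tag{8}
$$

The variable $\log\chi_k^2$ has a bounded density. Multiplying the argument of the $\chi_k^2$ distribution function by $1\pm C_1\varepsilon$ therefore changes its value by at most $C\varepsilon$. Combining these bounds and minimizing over $\omega$ proves the theorem. ∎

### B.4 Proof of Corollary 11

For the logistic loss, $e^{-|\hat\eta_i|}/4\le d_i\le|r_i|\le1$. Hence $\tau\le\sum_i|r_i|\le\sqrt n\|r\|$, and

$$
\tau/n\le\hat c\le n/\tau,\qquad \|r\|_\infty/\|r\|\le\sqrt n/\tau . \tag{9}
$$

Under condition 1, take $\omega=e^{L_n}/(4n)$. Then $1+N(\omega)+\hat c/\omega=o(n)$, so $\varepsilon(\omega)\to0$ and Theorem 10 applies.

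Under condition 2, for every $L$,

$$
\tau\ge\frac{e^{-L}}4\Bigl(n-\#\{i:|\hat\eta_i|>L\}-\sum_ih_i\Bigr).
$$

For a large fixed $L$, this is eventually at least a positive multiple of $n$. Tightness then gives condition 1 with $L_n=\frac12\log n$. ∎

### B.5 Proof of Corollary 12

In each case we verify condition 2 of Corollary 11, with deterministic bounds that hold on events of probability arbitrarily close to one.

*Case 1.* Let $\|Z\|^2\le A\lambda$. Comparison with $b=0$ gives $\lambda\|\hat b\|^2\le2n\log2$. Thus $\|\hat\eta\|^2\le2An\log2$, and the logits are tight. Since $d_i\le1/4$, every leverage is at most $A/(A+4)<1$.

*Case 2.* Write $\|b\|_\Sigma^2=b^T\Sigma b$ and $\phi(x)=\min(1,x_-/\alpha)$. For $\|b\|_\Sigma=1$, the variable $\phi((2y_i-1)z_i^Tb)$ has mean at least $\alpha$. By symmetrization and contraction, the supremum over such $b$ of its mean minus its sample average has expectation at most

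$$
(2/\alpha)\sqrt{p/n}\le2\alpha/5 .
$$

By the bounded differences inequality, this supremum is at most $\alpha/2$ with probability tending to one. On that event, homogeneity gives, for all $b$,

$$
\sum_i\ell_i(z_i^Tb)\ge\sum_i\bigl((2y_i-1)z_i^Tb\bigr)_-\ge\frac{\alpha^2n}2\|b\|_\Sigma .
$$

So the minimum is attained and $\|\hat b\|_\Sigma\le2/\alpha^2$. Symmetrization and contraction also give

$$
\mathbb E\sup_{\|b\|_\Sigma\le1}\frac1n\sum_i|z_i^Tb|\le1+2\sqrt{p/n}.
$$

Hence $n^{-1}\sum_i|\hat\eta_i|=O_p(1)$. Finally, $\sum_ih_i\le p\le n/25$.

*Case 3.* Let $p=\max(1,\operatorname{rank}Z)$. For $b$ and $L>0$, record the two sets $\{i:z_i^Tb>L\}$ and $\{i:z_i^Tb<-L\}$. After rescaling to $L=1$, each comes from a class of VC dimension at most $p$. By Sauer's lemma there are at most $e^{2\psi(p)}$ such patterns.

Consider a pattern with $j$ indices in total. By Chernoff's bound, with probability at least $1-e^{-\rho j/8}$, at least $\rho j/2$ of their labels disagree with the recorded signs. With probability at least $1-e^{-\psi(p)}\to1$, this holds for all patterns with $j\ge24\psi(p)/\rho$.

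Each disagreement costs a loss of at least $L$. Hence every $b$ of total loss at most $n$ satisfies, for all $L$,

$$
\#\{i:|z_i^Tb|>L\}\le\frac{24\psi(p)}\rho+\frac{2n}{\rho L}.
$$

Apply this to $\hat b+vb_0$ as $v\to\infty$, with $b_0$ from Section 3.2. Its loss has a limit of at most $n\log2$. Since $\psi(p)=o(n)$, only $o(n)$ observations are separated and the other logits are tight. Also $\sum_ih_i=o(n)$. ∎

## C Technical Results for Convex Penalties

### C.1 Proof of Lemma 13

Write $u$ as a sum of independent Gaussian vectors with coordinate variances $s'^2$ and $s^2-s'^2$, and condition on the second. We use only that $F$ is convex with a 1-Lipschitz gradient, and translations preserve this. We may therefore assume $s'=s$ and $u=sg$. Put

$$
Y=F(u+t\zeta)-F(u)-t\zeta^T\nabla F(u),\qquad \bar\tau(a)=\mathbb E\operatorname{tr}\nabla^2F(sg+a).
$$

*Step 1: the trace.* The map $f(g)=[\nabla F(sg)-\mathbb E\nabla F(sg)]/s$ is 1-Lipschitz, with divergence $\tau$. The Poincaré inequality gives $\mathbb E\|f\|^2\le n$ and

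$$
\operatorname{Var}(g^Tf)\le\mathbb E\|f+(\nabla f)^Tg\|^2\le4n .
$$

Lemma 3 gives $\mathbb E(g^Tf-\tau)^2\le2n$, so $\operatorname{Var}\tau\le12n$. It also gives $\bar\tau(a)=s^{-1}\mathbb E\,g^T\nabla F(sg+a)$. Consequently,

$$
\mathbb E|\tau-\bar\tau(0)|\le\sqrt{12n},\qquad |\bar\tau(a)-\bar\tau(0)|\le\sqrt n\,\|a\|/s . \tag{10}
$$

*Step 2: fluctuations in $\zeta$.* Condition on $u$. Let $\zeta^{(i)}$ and $Y^{(i)}$ be obtained by setting $\zeta_i=0$, and put

$$
v_i=\partial_iF(u+t\zeta^{(i)})-\partial_iF(u).
$$

Then $v_i$ is independent of $\zeta_i$, and $|Y-Y^{(i)}|\le|t\zeta_iv_i|+t^2\zeta_i^2/2$. Moreover,

$$
|v_i|\le|\partial_iF(u+t\zeta)-\partial_iF(u)|+|t\zeta_i|,
$$

so $\sum_iv_i^2\le4t^2\|\zeta\|^2$. The Efron–Stein inequality gives

$$
\operatorname{Var}(Y\mid u)\le\sum_i\mathbb E\bigl[(Y-Y^{(i)})^2\mid u\bigr]\le Cnt^4 .
$$

*Step 3: fluctuations in $u$.* The function $\bar Y(u)=\mathbb E[Y\mid u]=\mathbb E_\zeta F(u+t\zeta)-F(u)$ has gradient of norm at most $\sqrt n|t|$. By the Poincaré inequality,

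$$
\mathbb E|\bar Y-\mathbb EY|\le s\sqrt n\,|t| .
$$

*Step 4: the mean.* Let $F_s(a)=\mathbb EF(sg+a)$, so that $\mathbb EY=\mathbb EF_s(t\zeta)-F_s(0)$. This function is smooth, its Laplacian is $\bar\tau$, and

$$
|\partial_i^3F_s(a)|=s^{-1}\bigl|\mathbb E\,g_i\,\partial_i^2F(sg+a)\bigr|\le1/s .
$$

Replace the coordinates of $\zeta$, one at a time, by those of a standard Gaussian vector $g'$. The first two moments agree, so Taylor's theorem bounds the total change in $\mathbb EF_s(t\zeta)$ by $Cn|t|^3/s$. By the heat equation,

$$
\mathbb EF_s(tg')-F_s(0)=\frac12\int_0^{t^2}\mathbb E\,\bar\tau(\sqrt v\,g')\,dv .
$$

By (10), this is within $n|t|^3/s$ of $t^2\bar\tau(0)/2$.

Adding the errors in Steps 2–4 and using the first bound in (10) proves the lemma. ∎

### C.2 Proof of Theorem 14

For $\theta\in\mathbb R^k$, define the convex function

$$
G_n(\theta)=F\bigl(u+\Xi\theta/\sqrt n\bigr)-F(u)+r^T\Xi\theta/\sqrt n .
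$$

For fixed $\theta\neq0$, apply Lemma 13 with $e=\theta/\|\theta\|$, $t=\|\theta\|/\sqrt n$ and $s'=\min(s,n^{-1/4})$. Its bound is of order $n^{-1/2}+s'+1/(s'\sqrt n)$, which tends to zero. Since $n/\tau=O_p(1)$, we obtain $(n/\tau)G_n(\theta)\to\|\theta\|^2/2$ in probability.

Let $U=\Xi^Tr/\|r\|$ and $V_n=(\sqrt n\|r\|/\tau)U$, so that $V_n=O_p(1)$. By (2) and $\tau\le n$,

$$
\Lambda=\frac{2\tau}n\sup_\theta\Bigl\{V_n^T\theta-\frac n\tau G_n(\theta)\Bigr\}=\frac\tau n\|V_n\|^2+o_p(1)=\hat c\,\|U\|^2+o_p(1).
$$

Also $1/\hat c\le n/\|r\|^2=O_p(1)$, so $\Lambda/\hat c-\|U\|^2=o_p(1)$. By Markov's inequality, the conditional probability given $u$ that this difference exceeds any fixed tolerance tends to zero in probability. Inequality (8), applied conditionally on $u$, completes the proof. ∎

### C.3 Proof of Corollary 15

Take $\ell_i(x)=(\mu_i-x)^2/2$ and $u=-sg$. Then $J(\beta+t)=2F(u+Xt)$. By Proposition 5, $-\nabla F(u)$ is the residual vector. Differentiating once more gives $\operatorname{tr}\nabla^2F(u)=n-\mathrm{df}$. Now apply Theorem 14. ∎

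## D Proofs for the Examples

### D.1 Proof of Corollary 16

Given $Z$, the rows of $X$ are independent Gaussian vectors with linear means and a common covariance. Under the null, $X$ is independent of $y$ given $Z$. Thus (A1) holds conditionally on $(Z,y)$.

The reduced model is correctly specified with the same $(\kappa,\gamma)$. With probability tending to one, its whitened estimator has bounded norm and its whitened design has operator norm $O(\sqrt n)$. So $\|\hat\eta\|^2=O(n)$, and Corollary 11 applies because $\kappa<1$.

By (9), $\log\hat c$ lies in a fixed compact interval with probability tending to one. Since $\Delta_n\to0$ in probability, any subsequential limit of $(\hat c,\Lambda/\hat c)$ has the form $(c,\chi_k^2)$ with independent components. Then $\log c+\log\chi_k^2$ has the law of $\log c_\star+\log\chi_k^2$. Comparing variances shows that $c$ is constant, and comparing means gives $c=c_\star$. ∎

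### D.2 Proof of Proposition 17

The problem splits into blocks of three observations and single zero rows. There are three types of block:

- *separated*, with all labels equal, which has probability $1/4$;
- *balanced*, with $y_1\ne y_2$, which has probability $1/2$;
- *opposed*, with $y_1=y_2\ne y_3$, which has probability $1/4$.

We condition on the labels, and may assume that the type frequencies converge to these values. Flipping all labels in a block amounts to changing the signs of its coefficient and of its entries of $X$. We may therefore take $y_3=1$.

*The reduced fit.* In an unseparated block, the score equation is

$$
\sqrt n\log n\cdot\sigma(-b\sqrt n\log n)=2\sigma(b)-y_1-y_2 .
$$

At $b=x/\sqrt n$ with $x>0$ fixed, the left side is asymptotic to $n^{1/2-x}\log n$. The right side is asymptotic to $x/(2\sqrt n)$ in a balanced block and to 1 in an opposed block. By monotonicity and the score equation,

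$$
\text{balanced: }\ \sqrt n\,\hat b\to1,\ \ nr_3\log n\to\tfrac12;\qquad
\text{opposed: }\ \sqrt n\,\hat b\to\tfrac12,\ \ nr_3\log n\sim\sqrt n .
$$

This proves the bound on the logits. In both types $d_1,d_2\to1/4$ and the leverages sum to one. Each such block thus contributes at least $1/4-o(1)$ to $\tau$. Furthermore,

$$
\frac{\|r\|^2}n\to\nu:=\frac{3\kappa}8+\frac{1-3\kappa}4 .
$$

*The limit in one block.* Evaluate (5) at $a=v/\sqrt n$, with $v\in\mathbb R^3$ fixed. Parametrize the coefficient increment so that $\delta_3=x\log n$. For $j=1,2$, we then have $nB_j(\delta_j)\to(x+v_j)^2/8$, locally uniformly in $x$. The third term is exactly

$$
B_3(x\log n)=\log\bigl(1+r_3(n^{-x}-1)\bigr)+r_3x\log n .
$$

For fixed $x>-1/4$ we have $r_3(n^{-x}-1)\to0$, so the logarithm can be linearized. It follows that $nB_3(x\log n)\to\infty$ for $-1/4<x<0$, and by convexity for all $x<0$. For $x>0$, the limit is $x/2$ in a balanced block and $\infty$ in an opposed block. At $x=0$ the term vanishes.

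The first two terms are convex with a coercive limit, and the third is nonnegative and monotone on each side of zero. Hence the minimizers stay bounded and the minima converge. Multiplied by $n$, the contribution of an opposed block to $G$ tends to $(v_1^2+v_2^2)/8$. For a balanced block the limit is

$$
\min_{x\ge0}\Bigl\{\frac{(x+v_1)^2+(x+v_2)^2}8+\frac x2\Bigr\}
=\frac{v_1^2+v_2^2}8-\frac14\Bigl(1+\frac{v_1+v_2}2\Bigr)_-^2 .
$$

A zero row with offset $v/\sqrt n$ gives $v^2/8$, and a separated block gives zero. Before the limit, all these rescaled contributions lie in $[0,\|v\|^2/8]$, because $\ell_i''\le1/4$.

*The limit of $\Lambda$.* Let $W\sim N(0,1)$. Dominated convergence and Chebyshev's inequality give, for each $\theta\in\mathbb R$,

$$
G(\theta X/\sqrt n)\xrightarrow{p}G_\infty(\theta)=\frac{\nu\theta^2}2-\frac\kappa8\,\mathbb E\Bigl(1+\frac{\theta W}{\sqrt2}\Bigr)_-^2 .
$$

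The ratio $G_\infty(\theta)/\theta^2$ lies between $\nu/2-\kappa/32>0$ and $\nu/2$. It tends to the upper value at zero and to the lower value at infinity. Since $r^TX/\sqrt n\sim N(0,\|r\|^2/n)$, (2) gives

$$
\Lambda\xrightarrow{d}\varphi(W),\qquad \varphi(x)=2\sup_\theta\{\sqrt\nu\,x\theta-G_\infty(\theta)\}.
$$

The function $\varphi$ is even, continuous and strictly increasing on $[0,\infty)$. The ratio $\varphi(x)/x^2$ tends to 1 at zero and to $\nu/(\nu-\kappa/16)>1$ at infinity. The quantiles of $\varphi(W)$ are therefore not proportional to those of $W^2$.

*Small offsets.* If $s=o(n^{-1/2})$, then $\|u\|=o_p(1)$. By Proposition 5,

$$
\bigl|[F(u+a)-F(u)]-[F(a)-F(0)]\bigr|\le\|u\|\,\|a\| .
$$

The concave objective defining $\Lambda$ thus changes by $o_p(1)$, uniformly over compact sets of $\theta$, and the limit law is the same. The residual vector changes by at most $\|u\|$ in norm. Hence $\|r\|^2/n\to\nu$, and $d_1,d_2\to1/4$ uniformly over unseparated blocks. The remaining conditions of Theorem 14 follow as above. ∎
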